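# How Far Almost Affine-Connectedness Goes in Minimax Theory

Claude

*Autonomous unpublished manuscript*

A theorem published by Stefanescu in 2001 asserts the minimax equality for payoffs that are continuous on a compact connected space and are weakly concavelike and almost affine-connected on the finite intersections of level sets. We show that it fails for a game of four strategies against the unit interval, and that four is the least possible number. We then measure what its hypotheses do imply. If the payoff is nonnegative and $v_n$ is the amount the maximizer can secure by naming $n$ strategies, then $v_n\le\frac43v_{n-1}$ and $v_n\le nv_1$. The first bound is sharp for each $n\ge5$, and the second is sharp asymptotically. Finally, when "weakly concavelike" is replaced by "$\frac12$-concavelike," we prove the equality for lower semi-continuous payoffs on any compact space.

## 1. INTRODUCTION

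Fan [2] and König [5] proved the equality

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)\tag{1}$$

for compact $Y$ and lower semi-continuous $f(x,\cdot)$, assuming that $f$ is concavelike in $x$ and convexlike in $y$. Both of these last assumptions have since been relaxed.

On the side of $y$, convexity can be replaced by connectedness conditions on level sets; see Terkelsen [11], König [6], Simons [8], and Greco and Horvath [3]. On the side of $x$, one may ask only that mixed strategies guarantee no more than pure ones. This is supinf-concavity, studied under various names in [4, 7, 10]. It suffices in the Fan–König theorem for bounded payoffs [1, Corollary 2].

Stefanescu [9] relaxed the two sides together. He assumed that, on every finite intersection of level sets, two-point mixtures guarantee no more than pure strategies. In [9, Theorem 3.2] he combined this with *almost affine-connectedness*, which restricts only the points at which a mixture is exactly equal to the given level.

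The proof of that theorem applies a theorem of the alternative for connected spaces to an intersection of level sets [9, Section 5, Step 1(ii)]. Such an intersection need not be connected. We show that the statement itself is false, a fact we have not found in the literature. The other two minimax theorems of [9] are not affected.

The main results locate the limits of the statement. For nonnegative payoffs, its hypotheses imply two inequalities in place of (1), with constants $4/3$ and $n$. We construct games on $Y=[0,1]$ showing that the first constant is optimal and the second asymptotically optimal. For $\frac12$-concavelike payoffs we prove (1) by a different argument, which needs no connectedness. In contrast with the Fan–König theorem, this result does not extend to supinf-concave payoffs, even if supinf-concavity is required on all the intersections of level sets considered in [9].

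## 2. THE TWO HYPOTHESES AND RELATED PROPERTIES

Throughout, $X$ is a nonempty set, $Y$ is a nonempty compact space, and $f_x=f(x,\cdot)$ is real-valued and lower semi-continuous for each $x\in X$. Points of $X$ are called *rows* and points of $Y$ *columns*. For finite $S\subseteq X$ put

$$Y_\alpha(S)=\{y\in Y\mid f_x(y)\le\alpha\text{ for all }x\in S\},$$

so that $Y_\alpha(\emptyset)=Y$. Put also

$$v(S)=\min_{y\in Y}\max_{x\in S}f_x(y),\qquad v_n=\sup_{1\le|S|\le n}v(S).$$

Then $v_1$ is the left side of (1). By compactness, $v_n$ increases to the right side of (1), denoted by $\bar v$. For nonempty $E\subseteq Y$ let $m(E)=\sup_x\inf_Ef_x$.

**Definition 1.** The game has property (W) if

$$\inf_E\,[tf_a+(1-t)f_b]\le m(E)\tag{2}$$

for all $a,b\in X$, $t\in[0,1]$, and all nonempty $E=Y_\alpha(S)$ with $S$ finite and $\alpha<\bar v$. It has property (W$_\infty$) if the same holds for convex combinations of any finite number of rows.

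Thus (W) is weak concavelikeness, and (W$_\infty$) is supinf-concavity, on each of these sets $E$. In [9] the weight $t$ is dyadic. This makes no difference, since the left side of (2) is a finite concave function of $t$.

**Definition 2.** The game has property (A$_\alpha$) if, whenever $S$ is finite, $a,b\in X$, $t\in[0,1]$, and $\inf_{Y_\alpha(S)}\max(f_a,f_b)>\alpha$, the set

$$\{y\in Y_\alpha(S)\mid tf_a(y)+(1-t)f_b(y)=\alpha\}$$

meets at most one of $Y_\alpha(\{a\})$ and $Y_\alpha(\{b\})$. It has property (A) if (A$_\alpha$) holds for every $\alpha<\bar v$.

This is almost $\alpha$-affine-connectedness on every $Y_\alpha(S)$. Theorem 3.2 of [9] asserts that (W) and (A) imply (1) when $Y$ is connected and every $f_x$ is continuous.

**Definition 3.** Columns $y,z$ *cross on the rows $a,b$ at level $c$* if

$$f_a(y)<c<f_b(y),\qquad f_b(z)<c<f_a(z),$$

and some convex combination of $f_a,f_b$ equals $c$ at both $y$ and $z$.

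Write $p=f_a(y)$, $q=f_b(y)$, $p'=f_b(z)$, $q'=f_a(z)$. A crossing exists exactly when $\max(p,p')<\min(q,q')$. Its level is then $c=(qq'-pp')/(q+q'-p-p')$, and for every real $\gamma$,

$$c\ge\gamma\iff(q-\gamma)(q'-\gamma)\ge(\gamma-p)(\gamma-p').\tag{3}$$

**Proposition 2.1.** *Property* (A$_\alpha$) *holds if and only if $Y_\alpha(S\cup\{a,b\})\ne\emptyset$ whenever $S$ is finite and two columns of $Y_\alpha(S)$ cross on $a,b$ at level $\alpha$.*

*Proof.* By compactness, the inequality in Definition 2 says that $Y_\alpha(S\cup\{a,b\})$ is empty. Assume this. A crossing at level $\alpha$ in $Y_\alpha(S)$ then violates the definition.

Conversely, suppose $tf_a+(1-t)f_b$ equals $\alpha$ at $y,z\in Y_\alpha(S)$, with $f_a(y)\le\alpha$ and $f_b(z)\le\alpha$. Then $f_b(y)>\alpha$ and $f_a(z)>\alpha$. Hence $0<t<1$, $f_a(y)<\alpha$, and $f_b(z)<\alpha$, so $y,z$ cross at level $\alpha$. ∎

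The next proposition is a form of [9, Theorem 4.1] that needs no topology.

**Proposition 2.2.** *Let $\max(f_a,f_b)\ge\gamma$ on $E\subseteq Y$. Then some convex combination of $f_a,f_b$ is at least $\gamma$ on $E$, or two columns of $E$ cross on $a,b$ at a level below $\gamma$.*

*Proof.* For $y\in E$, the $t\in[0,1]$ with $tf_a(y)+(1-t)f_b(y)\ge\gamma$ form a closed interval containing $0$ or $1$. If these intervals have no common point, two of them are disjoint. The corresponding columns satisfy $f_a(y)<\gamma\le f_b(y)$ and $f_b(z)<\gamma\le f_a(z)$, so they cross. Disjointness forces the level to be below $\gamma$. ∎

**Definition 4.** The payoff is *$\frac12$-concavelike* if for all $a,b\in X$ there is $x\in X$ with $f_x\ge\frac12(f_a+f_b)$.

By iteration, $tf_a+(1-t)f_b$ is then majorized by some $f_x$ for every dyadic $t\in[0,1]$.

## 3. THE MAIN THEOREMS

An *interval game* is one in which $X$ is finite, $Y=[0,1]$, and every $f_x$ is continuous and piecewise linear.

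**Theorem 3.1.** (a) *There is an interval game with four rows that satisfies* (W) *and* (A) *but not* (1).

(b) *There is an interval game with five rows that satisfies* (W$_\infty$) *and* (A) *but not* (1).

(c) *If $|X|\le3$, then* (W) *and* (A) *imply* (1).

The hypotheses nevertheless restrict the growth of $v_n$.

**Theorem 3.2.** *Let $f\ge0$ satisfy* (W). *Then*

$$v_n\le nv_1\qquad(n\ge1).\tag{4}$$

*If* (A) *also holds, then $v_2=v_1$ and*

$$v_n\le\tfrac43\,v_{n-1}\qquad(n\ge3).\tag{5}$$

**Theorem 3.3.** (a) *For every $n\ge5$ and $w\in(3,4)$ there is an interval game with $f\ge0$, satisfying* (W) *and* (A), *in which $v_1=v_{n-1}=3$ and $v_n=\bar v=w$.*

(b) *For every $\delta>0$ and all sufficiently large $n$ there is an interval game with $0\le f\le1$, satisfying* (W) *and* (A), *in which*

$$0<v_1\le\frac{1+\delta}{n},\qquad v_n=\bar v\ge1-\delta.$$

By (a), the constant in (5) cannot be lowered for any $n\ge5$. By (b), adding (A) to (W) does not improve (4) asymptotically. Part (b) also shows that, under the hypotheses of [9, Theorem 3.2], the two sides of (1) can differ by nearly the whole oscillation of $f$. Here $n$ counts the rows used to enforce $\bar v$; the games have further rows.

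**Theorem 3.4.** *Let $f$ be $\frac12$-concavelike. Suppose that, for some $\eta>0$,* (A$_\alpha$) *holds for all $\alpha<\bar v$ with $|\alpha-v_1|<\eta$. Then* (1) *holds.*

This contains the theorems of Fan and König, whose assumptions imply (A) by [9, Corollary 1]. Levels on both sides of $v_1$ are needed, even when $f$ is affine in $x$.

**Example 1.** Let $X$ be the closed unit disk, $Y$ the unit circle, and $f(x,y)=\langle x,y\rangle$. Then $v_1=0$ and $\bar v=1$. Suppose $y,z\in Y_\alpha(S)$ cross on $a,b$ at a level $\alpha<0$. Some point $u$ of the chord $[y,z]$ has $\langle a,u\rangle=\langle b,u\rangle=\alpha$, and $u/|u|\in Y_\alpha(S\cup\{a,b\})$. So (A$_\alpha$) holds for all $\alpha<v_1$.

**Example 2.** Let $X$ be the triangle with vertices $(0,0)$, $(1,-2)$, $(-2,1)$, let $Y=\{1,2\}$, and let $f(x,i)=x_i$. Again $v_1=0$ and $\bar v=1$. A crossing at level $c$ places $(c,c)$ strictly between two points of $X$, which forces $c<0$. So (A$_\alpha$) holds for all $\alpha\ge v_1$.

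The games are built in Section 4, and the proofs are completed in Section 5.

## 4. TWO SPECIAL GAMES

In this section $X$ is finite, and a column $y$ is identified with the vector $(y_x)_{x\in X}$ of its payoffs. To verify (2), it suffices to find an average of columns of $E$ whose entries in rows $a,b$ are at most $m(E)$.

Both games come from finite matrices by the following device.

**Lemma 1.** *Let $Z\subset\mathbf R^X$ be a finite set of columns with largest entry $K$, and mark one row in each column. There is an interval game, with payoffs at most $K$, such that:*

(i) *every element of $Z$ is one of its columns;*

(ii) *every column $y$ has a parent $y^0\in Z$ with $y^0\le y$, and $y$ agrees with $y^0$ outside the marked row unless its entry in that row is $K$.*

*The interval game has the same numbers $v(S)$ as $Z$, and it inherits* (W) *and* (W$_\infty$) *from $Z$.*

*Proof.* From each element of $Z$, first raise the marked entry to $K$, and then move along a segment to $(K,\dots,K)$. The union of these polygonal arcs is connected, so a piecewise linear path traverses it. This gives (i) and (ii).

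A set $Y_\alpha(S)$ contains the parent of each of its columns. Hence the new columns change neither its emptiness nor the infimum over it of any convex combination of rows. ∎

The first matrix has rows $0,1,2,3$ and sixteen columns. One column is $(1;1,1,1)$. The others arise from

$$(0;\,4,0,-5),\qquad(8;\,20,-5,-40),\qquad(8;\,100,-40,-40)\tag{6}$$

by permuting the last three entries. In each column, mark one of the rows $1,2,3$ that holds the median of those three entries.

**Proposition 4.1.** *The resulting interval game satisfies* (W) *and* (A), *with $v_1=0$ and $\bar v=1$. If a fifth row, constantly $4/5$, is added to the matrix, the interval game satisfies* (W$_\infty$) *and* (A), *with $v_1=4/5$ and $\bar v=1$.*

*Proof.* The values are read off from the matrix.

*1. Properties* (W) *and* (W$_\infty$). By Lemma 1 we may work in the matrix. Let $E=Y_\alpha(S)\ne\emptyset$ with $\alpha<1$, and put $\sigma=S\cap\{1,2,3\}$. Then $|\sigma|\le2$. If $|\sigma|=2$, the remaining row among $1,2,3$ majorizes all rows on $E$. So, by symmetry, assume $\sigma\subseteq\{3\}$.

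If $S=\emptyset$ or $\alpha\ge0$, then $E$ contains $(0;4,-5,0)$ and $(0;-5,4,0)$. Their mean is nonpositive, whereas $m(E)\ge0$.

There remains $S=\{3\}$ with $-40\le\alpha<0$. If $\alpha<-5$, row $0$ equals $8$ on $E$, and the mean of $(8;20,-5,-40)$ and $(8;-5,20,-40)$ has no entry above $8$. The arguments so far apply to all convex combinations of rows. They remain valid with the constant row, since then $m(E)\ge4/5$.

If $-5\le\alpha<0$, then $m(E)\ge0$ and $E$ contains

$$(0;4,0,-5),\quad(0;0,4,-5),\quad(8;20,-40,-5),\quad(8;-40,20,-5).$$

The mean of the last two columns is negative in rows $1,2$. Any other pair among the four rows is nonpositive on one of the first two columns. This proves (W). The weights $\frac9{20},\frac9{20},\frac1{20},\frac1{20}$ give the average $(\frac45;\frac45,\frac45,-5)$, which proves (W$_\infty$) for five rows.

*2. Property* (A). In the interval game, let $y,z\in Y_c(S)$ cross on $a,b$ at a level $c<1$, and put $B=S\cup\{a,b\}$. Note that $c>-40$. Also, $0\in B$ forces $c\ge0$, and the fifth row can belong to $B$ only if $c\ge4/5$.

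Suppose $B$ omits one of $1,2,3$. Then $Y_c(B)$ contains a column of the first type in (6) if $c\ge0$, and one of the third type if $c<0$. This is what Proposition 2.1 requires.

We show that $B\supseteq\{1,2,3\}$ is impossible. Every column has an entry at least $1$ in these rows, so we would have $\{1,2,3\}=\{a,b,d\}$ with $d\in S$. The marked row of the parent of $y$ is then $a$ or $d$. By Lemma 1(ii), the possibilities for $y$ are as follows.

| $y_b$ | $y_a$ | $y_d$ | $(y_b-1)/(1-y_a)$ |
|---|---|---|---|
| $4$ | $\ge0$ | $-5$ | $\ge3$ |
| $20$ | $\ge-5$ | $-40$ | $\ge19/6$ |
| $100$ | $\ge-40$ | $\ge-40$ | $\ge99/41$ |
| $4$ | $-5$ | $\ge0$ | $1/2$ |
| $20$ | $-40$ | $\ge-5$ | $19/41$ |

The same table describes $z$, with $a$ and $b$ interchanged. By (3), the product of the two ratios is less than $1$. Since $99\cdot19>41^2$, both columns come from the last two lines.

If one of them comes from the fourth line, then $c$ is $-1/2$ or $-40/23$, while that column is nonnegative in row $d$. Otherwise $c=-10$, while $y_d\ge-5$. Each case contradicts $y,z\in Y_c(S)$. ∎

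The second matrix depends on parameters. Let $n\ge5$ and $0<h_4\le h_5\le\dots\le h_n$. Put $h_k=h_4$ for $k<4$ and $h_k=h_n$ for $k>n$. Suppose that $H\ge2h_4$ and numbers $L_k,H_k$ $(4\le k<n)$ satisfy

$$h_{k+3}\le L_k\le2h_{k-3},\qquad\max(L_k,h_n)\le H_k\le H,\tag{7}$$

$$\frac{L_k^2}{2L_k-h_k}\ge h_{k+1},\tag{8}$$

$$\frac{L_k}2,\quad\frac{L_kH_k}{L_k+H_k},\quad\frac{H_k}2\ \notin[h_k,h_{k+1}),\tag{9}$$

$$\frac1{h_j}\le\frac1{h_{j+1}}+\frac1H\qquad(j\le n-5).\tag{10}$$

The rows are the elements of $N=\{1,\dots,n\}$, a row $o$ constantly equal to $h_4$, and a row $[\tau]$ for each $\tau\subset N$ with $5\le|\tau|\le n-2$. The rows outside $N$ will supply the pure guarantees demanded by (W). There are three kinds of columns.

* **Rank $k$, where $4\le k<n$.** There is one column for each choice of $D\subset I\subset N$ and $T\subseteq N\setminus I$ with $|D|=2$, $|I|=k$, $|T|\le2$. It equals $0$ on $D$, $h_k$ on $I\setminus D$, $L_k$ on $T$, and $H_k$ on the rest of $N$. In row $[\tau]$ it equals $h_{|\tau|-2}$ if $\tau\subseteq I\cup T$, and $0$ otherwise. Mark a row in $I\setminus D$.
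* **Rank $3$.** There is one column for each $I\subset N$ with $|I|=3$. It equals $H$ on $N\setminus I$, and vanishes on $I$ and in all rows $[\tau]$. Mark a row in $I$.
* **The last column.** It equals $h_n$ on $N$ and vanishes in all rows $[\tau]$. Mark any row.

For $0\le c<h_n$, let $k(c)=3$ if $c<h_4$. Otherwise let $k(c)$ be the index $k$ with $h_k\le c<h_{k+1}$.

**Lemma 2.** *Let $k=k(c)$. A column of this matrix has at most $k$ entries $\le c$ in $N$. It has exactly $k$ if and only if its rank is $k$, and these entries then occupy $I$. A column of rank at most $k$ is at most $c$ in every row $[\tau]$.*

*Proof.* For rank $k$ the count follows from $H>c$ if $k=3$, and from $L_k\ge h_{k+1}>c$ otherwise. Columns of higher rank have two such entries, and the last column has none.

A column of rank $i<k$ has $i$ such entries, unless $i\ge4$ and $L_i\le c$. In that case $h_{i+3}<h_{k+1}$ by (7), so it has at most $i+2<k$.

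The final assertion follows from $|I\cup T|\le k+2$. ∎

**Proposition 4.2.** *Under* (7)–(10), *the resulting interval game satisfies* (W) *and* (A). *Moreover $0\le f\le H$, $v_1=h_4$, $v_{n-1}\le h_{n-1}$, and $v_n=\bar v=h_n$.*

*Proof.* Lemma 2 gives $v(N)\ge h_n$, and the last column gives $\bar v\le h_n$. Any $j<n$ rows are at most $h_j$ on a suitable column of rank $\max(j,4)$. Together with row $o$, this gives the stated values.

*1. Property* (W). We work in the matrix. Let $E=Y_\alpha(S)\ne\emptyset$ with $\alpha<h_n$. We may assume $\alpha\ge0$, since otherwise $S=\emptyset$. Put $k=k(\alpha)$, $\sigma=S\cap N$, and $r=|\sigma|$. By Lemma 2, $r\le k$, and $E$ contains every column of rank at most $k$ with $I\supseteq\sigma$. Fix rows $a,b$.

*Case $k=3$.* If $r=3$, then $E$ is a single column. If $r\le2$, take a column of rank $4$ with $T=\emptyset$, $\sigma\subseteq D$, and $\{a,b\}\cap N\subseteq I$. It vanishes in all rows $[\tau]$, so it belongs to $E$. Its entries in rows $a,b$ are at most $h_4\le m(E)$.

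*Case $r=k\ge4$.* Here $E$ consists of the columns of rank $k$ with $I=\sigma$. Any row of $N\setminus\sigma$ shows that $m(E)\ge L_k$. A column with $T=\{a,b\}\cap(N\setminus\sigma)$ is at most $L_k$ in rows $a,b$.

*Case $r<k$, $k\ge4$.* Put $\mu=h_{r-2}$. If $r\le4$, row $o$ shows that $m(E)\ge\mu$. If $r\ge5$, row $[\sigma]$ does so, because every column of $E$ has $\sigma\subseteq I\cup T$.

If neither $a$ nor $b$ lies in $N$, both are at most $\mu$ on a column of rank $\max(r,4)$ with $I\supseteq\sigma$ and $T=\emptyset$.

Now let $a\in N$, and consider columns of rank $k$ with $I\supseteq\sigma$, $a\in D$, and $T=\emptyset$. They vanish in row $a$. One of them is at most $\mu$ in row $b$ in each of these situations:

* $b=o$, or $b=[\tau]$ with $|\tau|\le r$;
* $b=[\tau]$ with $\tau\not\subseteq\sigma\cup\{a\}$, where we let $I$ omit an element of $\tau$;
* $b\in N$ and $|\sigma\cup\{a,b\}|\le k$, where we take $a,b\in D$.

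Two situations remain. In the first, $r=k-1$ and $a,b$ are distinct elements of $N\setminus\sigma$. Take $I=\sigma\cup\{a\}$, $a\in D$, $T=\{b\}$, and then interchange $a$ and $b$. These two columns have entries $(0,L_k)$ and $(L_k,0)$ in rows $a,b$. Their mean is $L_k/2\le h_{k-3}=\mu$ in both rows.

In the second, $a\notin\sigma$ and $b=[\sigma\cup\{a\}]$, so that $r+1\le n-2$. Take two columns of rank $k$ with $I\supseteq\sigma$ and $T=\emptyset$, one with $a\in D$ and one with $a\notin I$. Their entries in rows $a,b$ are $(0,h_{r-1})$ and $(H_k,0)$. An average of them equals $(1/h_{r-1}+1/H_k)^{-1}$ in both rows, which is at most $\mu$ by (10).

*2. Property* (A). In the interval game, let $y,z\in Y_c(S)$ cross on $a,b$ at a level $c<h_n$. Then $c>0$. Put $k=k(c)$ and $B=S\cup\{a,b\}$. Note that $o\in B$ forces $c\ge h_4$. If $|B\cap N|\le k$, a column of rank $k$ with $I\supseteq B\cap N$ belongs to $Y_c(B)$, as required.

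Suppose $|B\cap N|>k$. The column $y$ is at most $c$ on $B\setminus\{b\}$. By Lemma 2, $b\in N$, and the parent of $y$ has rank $k$ with $I=(B\cap N)\setminus\{b\}$. The marked row lies in $I$, so $y$ agrees with its parent outside that row. The same holds for $z$, with $a$ and $b$ interchanged.

If $k=3$, then $y_b=z_a=H\ge2h_4$. By (3), $c\ge h_4$, a contradiction.

If $k\ge4$, then $y_b,z_a\in\{L_k,H_k\}$, and each of $y_a,z_b$ is either $0$ or at least $h_k$. When both are $0$, the level $c$ is one of the numbers in (9), a contradiction. Otherwise put $\gamma=h_{k+1}$. By (8),

$$(y_b-\gamma)(z_a-\gamma)\ge(L_k-\gamma)^2\ge\gamma(\gamma-h_k)\ge(\gamma-y_a)(\gamma-z_b).$$

Hence $c\ge h_{k+1}$ by (3), again a contradiction. ∎

## 5. PROOFS OF THE MAIN THEOREMS

Restricting the game to an intersection of level sets is the usual inductive device of [6, 8, 9, 11]. The difficulty here is that (A) gives no information about a crossing whose level is below the entries of the two columns in the other rows. In Theorem 3.2 we estimate the size of such crossings. In Theorem 3.4 we remove them by perturbing the other rows.

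*Proof of Theorem 3.2.*

**Step 1.** Suppose (4) fails. Choose $S=\{x_1,\dots,x_n\}$, with repetitions allowed, and $\alpha$ with $nv_1<\alpha<v(S)$. Put $E_k=Y_\alpha(\{x_1,\dots,x_k\})$. We claim that

$$E_k\ne\emptyset,\qquad m(E_k)\le\frac{\alpha}{n-k}\qquad(0\le k<n).$$

This holds for $k=0$. Assume it for some $k\le n-2$, and let $x\in X$. By (W) and compactness, some $y\in E_k$ satisfies

$$f_{x_{k+1}}(y)+(n-k-1)f_x(y)\le\alpha.$$

Since $f\ge0$, we get $y\in E_{k+1}$ and $f_x(y)\le\alpha/(n-k-1)$. This proves the claim. For $k=n-1$ it gives $v(S)\le\alpha$, a contradiction.

**Step 2.** Assume (A) as well. Let $n\ge2$, $S=\{x_1,\dots,x_n\}$, and

$$v_{n-1}<\beta<w=v(S).$$

Write $f_i=f_{x_i}$, $C_i=Y_\beta(S\setminus\{x_i\})$, and $S_{ij}=S\setminus\{x_i,x_j\}$. Each $C_i$ is nonempty and compact, and $f_i\ge w$ on it. For $i\ne j$, any $y\in C_i$ and $z\in C_j$ therefore cross on $x_j,x_i$, at a level $c(y,z)$. Call the pair *low* if $c(y,z)<\beta$. We record three facts.

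(i) *A pair that is not low has $c(y,z)\ge w$.* Otherwise, with $c=c(y,z)$, both columns lie in $Y_c(S_{ij})$, and Proposition 2.1 gives $v(S)\le c<w$.

(ii) *Each $C_i\times C_j$ with $i\ne j$ contains a low pair.* On $E=Y_\beta(S_{ij})$ we have $\max(f_i,f_j)>\beta$, while $m(E)\le v_{n-1}<\beta$. By (W) and Proposition 2.2, two columns of $E$ cross on these rows below $\beta$. One lies in $C_i$ and the other in $C_j$.

(iii) *One cannot choose $u_i\in C_i$ $(1\le i\le n)$ so that all pairs are low.* Given such a choice, take $i\ne j$ maximizing $f_j(u_i)$. The level $c=c(u_i,u_j)$ exceeds this maximum, so $u_i,u_j\in Y_c(S_{ij})$. Proposition 2.1 gives $v(S)\le c<\beta$, which is false.

For $n=2$, facts (ii) and (iii) are incompatible. Hence $v_2=v_1$.

**Step 3.** If (5) fails, we can take $\beta=\frac34w$ in Step 2. Rescale $f$ so that $\beta=3$ and $w=4$. We claim that if $(y,z)\in C_i\times C_j$ is low, $z'\in C_j$, and $f_j(z')\le f_j(z)$, then $(y,z')$ is low.

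Put $q=f_i(y)$, $q'=f_j(z)$, and $d=\sqrt{4-f_j(y)}\in[1,2]$. Since $(y,z)$ is low and $f_i(z)\ge0$, (3) gives

$$(q-3)(q'-3)<3(d^2-1).$$

If $(y,z')$ is not low, then (i), (3), and $f_i(z')\le3$ give

$$(q-4)(q'-4)\ge(q-4)(f_j(z')-4)\ge d^2.$$

The arithmetic–geometric mean inequality now yields $(q-3)(q'-3)\ge(d+1)^2$. Thus $d+1<3(d-1)$, that is, $d>2$. This contradiction proves the claim.

Choose $u_i$ minimizing $f_i$ on $C_i$. Applying the claim twice to each pair supplied by (ii) shows that all pairs $(u_i,u_j)$ are low. This contradicts (iii). ∎

*Proof of Theorem 3.1.* Parts (a) and (b) are Proposition 4.1.

For (c), add a constant so that $f\ge0$; then $v_2=v_1$ by Theorem 3.2. If (1) fails, we can therefore write $X=\{a,b,d\}$ with $f_a\ge v_1$. The set $E=Y_{v_1}(\{d\})$ is nonempty, $m(E)\le v_1$, and $\max(f_a,f_b)\ge\bar v$ on $E$. For small $t>0$,

$$\inf_E[(1-t)f_a+tf_b]\ge\min\{(1-t)\bar v,\ (1-t)v_1+t\bar v\}>v_1.$$

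This contradicts (W). ∎

*Proof of Theorem 3.3.* We choose parameters for Proposition 4.2.

(a) Let $h_4=\dots=h_{n-1}=3$ and $h_n=w$. Since $L^2/(2L-3)\to4$ as $L\to6$, there is $L\in(4,6)$ with $L^2/(2L-3)\ge w$. Choose $H\ge8$ with $LH/(L+H)\ge4$. Then (7)–(10) hold with $L_k=L$ and $H_k=H$.

(b) Fix $0<\epsilon\le\min(1/10,\delta/4)$ and put $\theta=1+\epsilon^2/3$. Let $H=1$ and $h_n=1-4\epsilon$, and define

$$\frac1{h_k}=\min\left\{\frac{\theta}{h_{k+1}},\ \frac1{h_{k+1}}+1\right\}\qquad(k=n-1,\dots,4).$$

Then (10) holds, and $h_k\le h_{k+1}\le\theta h_k$. The reciprocals reach $3/\epsilon^2$ after a number of steps depending only on $\epsilon$, and from then on they increase by $1$ at each step. So $1/h_4\ge n-C(\epsilon)$. For large $n$ this gives $h_4\le(1+\delta)/n$ and $2h_4\le H$.

Put

$$(L_k,H_k)=\begin{cases}\big((2-\epsilon)h_k,\ 1\big)&\text{if }h_k\le\frac12-\epsilon,\\[2pt](1-3\epsilon,\ 1-3\epsilon)&\text{otherwise.}\end{cases}$$

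In both cases $u=L_k/h_k$ lies in $[1+\epsilon,2-\epsilon]$. Since $\theta^3\le1+\epsilon/2$, we obtain (7). Condition (8) follows from

$$\frac{u^2}{2u-1}=1+\frac{(u-1)^2}{2u-1}\ge\theta.$$

Finally, $L_k/2<h_k$, which settles (9) in the second case. In the first case we also have

$$\frac{H_k}2\ge\frac{L_kH_k}{L_k+H_k}=\frac{h_k}{(2-\epsilon)^{-1}+h_k}\ge\frac{h_k}{1-\epsilon/2}\ge h_{k+1}.\qquad∎$$

*Proof of Theorem 3.4.* Suppose $v_1<\bar v$, and subtract a constant so that $v_1=0$. Let $n\ge2$ be least with $v_n>0$, so that $v_{n-1}=0$. After rescaling $f$ and $\eta$, there are rows $a,b$ and a set $R_0$ of $n-2$ rows with $v(R_0\cup\{a,b\})>2$. Put $U_a=\{f_a>2\}$ and $U_b=\{f_b>2\}$. Then

$$Y_1(R_0)\subseteq U_a\cup U_b.\tag{11}$$

**Step 1.** Choose $M\ge1$ with $f_a,f_b\ge1-M$. Put $\kappa=1/(M+2)$ and fix an integer $J>2/\kappa$. Choose dyadic numbers $1=s_0>s_1>\dots>s_J>0$ with $2Ms_{j+1}\le s_j$. Then choose a dyadic $\lambda>0$ so small that $\lambda M\le s_J$ and (A$_\alpha$) holds for $|\alpha|\le\lambda M$.

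Since $v_1=0$, some row $e$ has $f_e\ge-\lambda$. Let $a',b'$ be rows majorizing $\lambda f_a+(1-\lambda)f_e$ and $\lambda f_b+(1-\lambda)f_e$, respectively. Then

$$f_{a'},f_{b'}\ge-\lambda M\ \text{ on }Y,\qquad f_{a'}>\lambda\ \text{ on }U_a,\qquad f_{b'}>\lambda\ \text{ on }U_b.\tag{12}$$

For $t\in[0,1]$ let $g_t=tf_{a'}+(1-t)f_{b'}$. For $E\subseteq Y$ define

$$\ell(E)=\sup\big(\{0\}\cup\{t\mid g_t(y)\le0\text{ for some }y\in E\cap U_a\}\big),$$

$$\rho(E)=\inf\big(\{1\}\cup\{t\mid g_t(y)\le0\text{ for some }y\in E\cap U_b\}\big).$$

When $E$ shrinks, $\ell$ cannot increase and $\rho$ cannot decrease.

**Step 2.** Suppose $0\le j\le J$, $|R|\le n-2$, and $E=Y_{s_j}(R)\subseteq U_a\cup U_b$. Put $E^-=Y_{-\lambda M}(R)$. We show that

$$\ell(E)-\rho(E)\ge0,\qquad\ell(E^-)-\rho(E^-)\le-\kappa.\tag{13}$$

For dyadic $t$, some row majorizes $g_t$. Since $v_{n-1}=0$, there is $y\in Y_0(R)\subseteq E$ with $g_t(y)\le0$. Hence $t\le\ell(E)$ or $t\ge\rho(E)$. The first inequality follows by density.

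Suppose two columns of $E^-$ cross on $a',b'$ at a level $c<\lambda$. By (12), $c>-\lambda M$, so both lie in $Y_c(R)$ and (A$_c$) holds. Proposition 2.1 provides a point of $Y_c(R\cup\{a',b'\})$. As $c<\lambda\le s_j$, this point lies in $U_a\cup U_b$, contrary to (12).

By Proposition 2.2, there is therefore $t_0$ with $g_{t_0}\ge\lambda$ on $E^-$. Put $t_1=(1-\kappa)t_0$. For $0\le u\le1$ we have, on $E^-$,

$$g_{t_1+\kappa u}=(1-\kappa)g_{t_0}+\kappa g_u\ge\lambda(1-\kappa-\kappa M)>0.$$

Also $g_1>0$ on $U_a$ and $g_0>0$ on $U_b$. Since $g_t(y)$ is affine in $t$, we get $\ell(E^-)\le t_1$ and $\rho(E^-)\ge t_1+\kappa$. This proves (13).

**Step 3.** Keep the notation of Step 2, with $j<J$. By (13),

$$\ell(E^-)\le\ell(E)-\kappa/2\qquad\text{or}\qquad\rho(E^-)\ge\rho(E)+\kappa/2.$$

Assume the first alternative; for the second, use $b$ in place of $a$ below. Put $s=s_{j+1}\le\frac12$. Replace each $x\in R$ by a row majorizing $(1-s)f_x+sf_a$. Call the new set $R'$, and let $E'=Y_s(R')$. For $y\in E'$ and $x\in R$,

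$$(1-s)f_x(y)\le s\,(1-f_a(y)).$$

Thus $f_x(y)\le2sM\le s_j$. If moreover $y\in U_a$, then $f_x(y)<-s\le-\lambda M$. Hence $E'\subseteq E$ and $E'\cap U_a\subseteq E^-$. It follows that $R'$ satisfies the assumptions of Step 2 with index $j+1$, and

$$\ell(E')-\rho(E')\le\ell(E^-)-\rho(E)\le\ell(E)-\rho(E)-\kappa/2.$$

By (11) we may start from $R_0$ and apply this step $J$ times. The difference $\ell-\rho$ is initially at most $1$, so it ends at most $1-J\kappa/2<0$. This contradicts the first inequality in (13). ∎
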